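\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\let\eps\varepsilon
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\hcA}{\widehat{\mathcal A}}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Long-time a priori analysis of a tensor ROM for parabolic problems with periodic and chaotic attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor reduced order model (LRTD--ROM) interpolates snapshots over the parameter domain and solves a Galerkin problem in the dominant subspace of the interpolant. Known error estimates need the interpolant to be accurate. For oscillatory or chaotic solutions this fails on long time intervals, because neighboring trajectories lose synchrony. We prove that the subspace remains accurate nevertheless. The setting is a parabolic equation with a polynomial nonlinearity and analytic dependence on parameters. For a family of linearly stable limit cycles, the local space approximates out-of-sample cycles with the full interpolation order $p$, up to truncation errors and terms exponentially small in the training time and the snapshot frequency. The constants are independent of the training time, although the interpolant may have an $O(1)$ error. For exponentially attracting chaotic sets, sampled by decorrelated runs whose limit measures obey a lower mass bound, we obtain an explicit order between $1$ and $p$, and order $p$ under uniform hyperbolicity. After a transient, the time-continuous ROM has these orders for all times in the orbital sense, provided that a fixed finite set of modes is added to the local space or that the attractors span the phase space. Linear problems with periodic or Diophantine quasi-periodic forcing need neither proviso.
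\end{abstract}

\section{Introduction}
A projection-based reduced order model (ROM) is most profitable when one reduced basis serves for many time steps. Its a priori error analysis, however, is largely confined to bounded time intervals, especially for parameters outside the training set.

The analysis of Galerkin ROMs based on the proper orthogonal decomposition (POD) goes back to Kunisch and Volkwein~\cite{KV}; see \cite{BI} for a survey. The tensor ROM of \cite{MO22,MO24} replaces POD by a low-rank tensor decomposition (LRTD) of the snapshots. For a new parameter it interpolates the compressed snapshots and takes the dominant subspace of the result as a local reduced space. Mamonov and Olshanskii~\cite{MO} proved an out-of-sample error estimate for this LRTD--ROM applied to linear parabolic problems. Their bound is of order $\delta^p$ in the parameter mesh size, where $p$ is the order of interpolation. Further estimates for tensor ROMs appear in \cite{VCG,IMO}. For semilinear equations on finite time intervals, out-of-sample bounds for a global POD basis are derived in~\cite{GGN}.

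The estimates for tensor ROMs share one step: the interpolated trajectory is shown to be close to the true one. The constants therefore contain $p$-th derivatives of the solution with respect to parameters. On a training interval $(0,T)$ these derivatives grow like $T^p$ if the solution oscillates with a parameter dependent frequency, and they typically grow exponentially for chaotic solutions. This loss of synchrony is a known obstacle for polynomial chaos expansions~\cite{WK}, where periodic dynamics is handled by rescaling time~\cite{LMKH}. Thus the existing theory applies only when the interpolant is already a good approximation, and it shows no gain from the Galerkin step. Yet the LRTD--ROM has been used successfully for flows with periodic vortex shedding~\cite{OR}.

The present paper shows that the interpolated trajectory can be wrong while its span is right. To see the idea, let $u(t,\alpha)=e^{i\omega(\alpha)t}U(\alpha)$. The interpolant $\sum_k\chi_ke^{i\omega(\alpha_k)t}U(\alpha_k)$ develops beats and soon has little in common with $u$. But a suitable linear combination of its snapshots equals $\sum_k\chi_kU(\alpha_k)=U(\alpha)+O(\delta^p)$, and the coefficients can be bounded independently of $T$ and of the frequencies. In the chaotic case the loss of synchrony is even helpful, since it separates the contributions of the training runs to the snapshot correlation operator.

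We consider semilinear parabolic equations, including the Navier--Stokes equations and cubic reaction--diffusion systems. If the solutions converge to linearly stable limit cycles $\Gamma_\alpha$, we prove for the local spaces $V^\ell(\alpha)$ that
\begin{equation}\label{intro}
\sup_{\alpha}\max_{y\in\Gamma_\alpha}\dist\big(y,V^\ell(\alpha)\big)\le C\big(\delta^p+\eta\log^2(2+1/\eta)+e^{-cT}+e^{-c/\Delta t}\big).
\end{equation}
Here $\Delta t$ is the snapshot spacing, $\eta\le \eps+Ce^{-c\sqrt\ell}$ with $\eps$ the LRTD accuracy, and $C,c$ do not depend on $T$. A similar bound holds for training runs with arbitrary phases and distinct frequencies. In that case the interpolant may be wrong from the first snapshot on. For general exponentially attracting sets that are well sampled by decorrelated runs, we prove the order $p(\gamma+\lambda)/(\gamma+p\lambda)$, where $\gamma$ is the rate of attraction and $\lambda$ bounds the rate of expansion. Uniform hyperbolicity restores the order $p$. Under a stability condition, which a fixed finite enrichment always ensures, these bounds give orbital error estimates for the ROM on the whole half-line $t\ge0$.

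Several tools are classical. The time filter adapts a device of Hal\'asz from Tur\'an's power sum method~\cite[Ch.~5]{Mont}, and it is related to frequency independent inequalities for exponential sums~\cite{BE}. Balancing expansion against attraction comes from the continuity theory of attractors~\cite{BV,HLR}. The implicit function argument for hyperbolic sets is a form of smooth structural stability~\cite{KKPW}. The stability analysis follows standard lines~\cite{Thomee,SH}. To the best of our knowledge, the accuracy of local spaces built from unsynchronized snapshots has not been proved before.

The rest of the paper has five sections. Section~\ref{s:setup} states the problem and the assumptions on its dynamics. Section~\ref{s:rom} recalls the LRTD--ROM. The approximation estimates for the local spaces are derived in Section~\ref{s:approx}, and the error estimates in Section~\ref{s:error}. Section~\ref{s:ex} shows that the interpolant does fail and that two features of the estimates cannot be removed.

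\section{Problem formulation}\label{s:setup}
Let $V\subset H$ be real separable Hilbert spaces with a dense and compact embedding. We write $\|\cdot\|$ for the norm of $V$, and $(\cdot,\cdot)_0$, $\|\cdot\|_0$ for the inner product and norm of $H$. Distances and orthogonal projections refer to $V$, and spaces are complexified when needed. Fix $\sigma\in[0,1)$, let $Y=[H,V']_\sigma$ be the interpolation space, and put $\kappa=(1+\sigma)/2<1$. For $\alpha$ in a compact box $\cA\subset\R^D$ consider
\begin{equation}\label{pde}
u_t+A_\alpha u=F_\alpha(u),\quad t>0,\qquad u(0)=u_0(\alpha)\in V .
\end{equation}
The operators $A_\alpha:V\to V'$ are bounded and uniformly elliptic, $\langle A_\alpha v,v\rangle\ge c_a\|v\|^2$. The nonlinearity $F_\alpha:V\to Y$ is a polynomial, that is, a finite sum of bounded multilinear maps. We assume that $A_\alpha$, $u_0(\alpha)$ and the coefficients of $F_\alpha$ are real analytic in a neighborhood of $\cA$. In bounded domains of dimension at most three, this covers cubic reaction--diffusion systems ($\sigma=0$) and the Navier--Stokes equations ($\sigma=\frac12$). We take \eqref{pde} itself as the full order model and write $S_\alpha(t)x$ for its solution with initial state $x$.

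We need some standard facts. Let $W=V$ or let $W\subset V$ be finite dimensional. Define $v=R_W(z)g\in W$ by $z(v,w)_0+\langle A_\alpha v,w\rangle=\langle g,w\rangle$ for all $w\in W$. Testing with $v$ gives, in a sector $|\arg(z+c)|\le\frac\pi2+c$,
\begin{equation}\label{res}
(1+|z|)\|v\|_0^2+\|v\|^2\le C|\langle g,v\rangle| .
\end{equation}
Moreover, $zR_W(z)w=w-R_W(z)A_\alpha w$ for $w\in W$. By these relations and interpolation, the Galerkin solution operator $X_W(t)=\frac1{2\pi i}\int e^{zt}R_W(z)\,dz$ satisfies
\begin{equation}\label{semi}
\|X_W(t)w\|\le Ce^{-ct}\|w\|\quad(w\in W),\qquad \|X_W(t)g\|\le Ct^{-\kappa}e^{-ct}\|g\|_Y ,
\end{equation}
uniformly in $W$ and $\alpha$. The bounds persist for $t$ in a narrow complex sector and for $\alpha$ in a complex neighborhood of $\cA$. For small $|t|$ and bounded $x$, the Picard iterates of the variation of constants formula converge uniformly there; cf.~\cite[Ch.~3]{Henry}. Hence $S_\alpha(t)x$ is bounded and holomorphic in $(t,x,\alpha)$ for $0<|t|<c$, $|\arg t|<c$. Composing finitely many such steps gives the following property. If a solution is bounded by $R$ on $[0,t_1]$, then the flow is holomorphic and bounded in a complex neighborhood of $(t_1,x,\alpha)$, with size and bound depending only on $R$ and $t_1>0$. We refer to this as \emph{analyticity of the flow}.

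\subsection{Assumptions on the dynamics}
The basic assumption is that the long-time dynamics takes place on exponentially attracting sets.
\begin{itemize}
\item[(A)] There are compact sets $\Gamma_\alpha\subset V$, continuous in $\alpha$ in the Hausdorff metric, with $S_\alpha(t)\Gamma_\alpha=\Gamma_\alpha$. There are $r_0,C_0,\gamma>0$ such that
\[
\dist(S_\alpha(t)x,\Gamma_\alpha)\le C_0e^{-\gamma t}\dist(x,\Gamma_\alpha)\qquad\text{for all } t\ge0,\ \alpha\in\cA,
\]
whenever $\dist(x,\Gamma_\alpha)\le r_0$ or $x=u_0(\alpha)$.
\end{itemize}
Every $y\in\Gamma_\alpha$ lies on a complete orbit in $\Gamma_\alpha$. By analyticity, each time derivative of such an orbit is uniformly bounded in $V$. We write $\dot y=F_\alpha(y)-A_\alpha y\in V$ for the velocity. Two special situations are of interest.
\begin{itemize}
\item[(L)] \emph{Stable limit cycles.} For every $\alpha\in\cA$ the solution of \eqref{pde} is global and converges to a nonconstant periodic orbit $\Gamma_\alpha$. The spectrum of the linearized period map consists of an algebraically simple eigenvalue $1$ and a compact subset of the open unit disc.
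\item[(H)] \emph{Uniform hyperbolicity.} The sets in (A) contain no equilibria. Along every complete orbit $(x_j)_{j\in\Z}$ of $S_\alpha(1)$ in $\Gamma_\alpha$ there are splittings $V=E^s_j\oplus\R\dot x_j\oplus E^u_j$ with projections bounded by $C$. The derivative of $S_\alpha(1)$ at $x_j$ maps $E^s_j$ into $E^s_{j+1}$ and $E^u_j$ isomorphically onto $E^u_{j+1}$. Products of $J$ consecutive derivatives on $E^s$, and of their inverses on $E^u$, have norms at most $Ce^{-cJ}$. The constants are independent of $\alpha$ and of the orbit.
\end{itemize}
Lemma~\ref{L:cycle} below shows that (L) implies (A).

\section{LRTD--ROM}\label{s:rom}
Let $\hcA\subset\cA$ be a finite sampling set. For each $\ha\in\hcA$ a \emph{training run} $u(t,\ha)$ is computed. It starts from $u_0(\ha)$ unless stated otherwise. Snapshots are recorded at $t_j=j\Delta t$, $j=1,\dots,N$, where $\Delta t\le1\le T=N\Delta t$. They form the space--time slices $\Phi(\ha)=(u(t_j,\ha))_{j=1}^N\in V^N$ of the snapshot tensor. For $w\in V^N$ let $\tnorm{w}^2=N^{-1}\sum_j\|w_j\|^2$. An LRTD in any format provides $\widetilde\Phi$ with
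\[
\max_{\ha\in\hcA}\tnorm{\widetilde\Phi(\ha)-\Phi(\ha)}\le\eps .
\]

For each $\alpha\in\cA$ the interpolation procedure selects $n$ distinct nodes $\alpha_k\in\hcA$ and weights $\chi_k\in\R$. We write $Ig=\sum_{k=1}^n\chi_kg(\alpha_k)$ and assume, with $p\ge1$,
\begin{equation}\label{interp}
|\alpha_k-\alpha|\le\delta\le1,\qquad \sum_k|\chi_k|\le C_e,\qquad Ig=g(\alpha)\ \text{ for polynomials of total degree}<p .
\end{equation}
Piecewise Lagrange interpolation on a uniform Cartesian grid is an example, with $n=p^D$. By Taylor's formula,
\begin{equation}\label{taylor}
\|g(\alpha)-Ig\|\le C\delta^p\sup\{\|D^pg(\beta)\|:\ \beta\in\cA,\ |\beta-\alpha|\le\delta\}.
\end{equation}
From now on, $C$ and $c$ denote positive constants that depend on the problem, on the constants in the assumptions, and on $n,p,C_e$. \emph{They never depend on $\alpha$, $T$, $\Delta t$, $\delta$, $\eps$ or $\ell$.}

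The local space $V^\ell(\alpha)$ is spanned by the first $\ell$ left singular vectors of $I\widetilde\Phi$, omitting those with zero singular values. This is the construction of \cite{MO22,MO}, with the SVD taken in the inner product of $V$ (weighted inner products are treated in \cite{VCG}). Given a finite dimensional space $W\supset V^\ell(\alpha)$, the ROM reads: Find $u_W(t)\in W$ such that
\begin{equation}\label{rom}
(\partial_tu_W,w)_0+\langle A_\alpha u_W,w\rangle=\langle F_\alpha(u_W),w\rangle\quad\forall\,w\in W,\qquad u_W(0)=\Pi u_0(\alpha).
\end{equation}
Here $\Pi$ is the Ritz projection onto $W$ defined by $A_\alpha$.

Let $Q_Z$ be the orthogonal projection onto the complement of a subspace $Z$, and let $Q=Q_{V^\ell(\alpha)}$. As in \cite{MO}, we measure the compressibility of single trajectories, and we combine it with $\eps$ into a truncation error $\eta$:
\[
\Lambda_{r+1}=\max_{\ha\in\hcA}\ \min_{\dim Z\le r}\tnorm{Q_Z\Phi(\ha)}^2,\qquad \eta=\eps+\Lambda_{\lfloor\ell/n\rfloor+1}^{1/2}.
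\]
The analysis uses only the following property of the local space.

\begin{lemma}\label{L:trunc}
The interpolated snapshots $w=I\Phi$ satisfy $\tnorm{Qw}\le2C_e\eta$.
\end{lemma}
\begin{proof}
Let $Z$ be the sum of the optimal spaces of dimension at most $\lfloor\ell/n\rfloor$ for $\Phi(\alpha_1),\dots,\Phi(\alpha_n)$. Since $\dim Z\le\ell$, the optimality of the SVD gives $\tnorm{QI\widetilde\Phi}\le\tnorm{Q_ZI\widetilde\Phi}$. Hence $\tnorm{Qw}\le\tnorm{Q_Zw}+2C_e\eps\le C_e\Lambda^{1/2}_{\lfloor\ell/n\rfloor+1}+2C_e\eps$.
\end{proof}

\section{Approximation estimate}\label{s:approx}
The error of the ROM will be controlled by
\[
E_\alpha(W)=\max_{y\in\Gamma_\alpha}\big(\dist(y,W)+\dist(\dot y,W)\big).
\]
In this section we bound $E_\alpha(V^\ell(\alpha))$ without comparing $w$ to any solution. Sections~\ref{s:cycle}--\ref{s:per} treat oscillatory dynamics, and Sections~\ref{s:sets}--\ref{s:chaos} treat general attracting sets.

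\subsection{$\alpha$-uniform estimates for limit cycles}\label{s:cycle}
We describe oscillatory training runs as follows.
\begin{itemize}
\item[(P)] There are a Lipschitz map $\omega:\cA\to\R^s$, phases $\varphi(\ha)\in\R^s$ and a profile $U(\theta,\alpha)=\sum_{m\in\Z^s}U_m(\alpha)e^{im\cdot\theta}$ such that
\[
\|U_m\|_{C^p(\cA;V)}\le C_0e^{-\gamma|m|},\qquad \|u(t,\ha)-U(\omega(\ha)t+\varphi(\ha),\ha)\|\le C_0e^{-\gamma t}.
\]
\end{itemize}
We call the runs \emph{aligned} if $\varphi=0$. Aligned runs still drift apart in time, because their frequencies differ.

\begin{lemma}\label{L:cycle}
Assumption {\rm(L)} implies {\rm(A)} and {\rm(P)} with $s=1$, $\omega\ge c>0$ and aligned runs. The map $U(\cdot,\alpha)$ is an embedding of the circle onto $\Gamma_\alpha$, and $U(\omega(\alpha)t,\alpha)$ solves the equation. If the runs start instead from arbitrary states within $r_0$ of the cycles, then {\rm(P)} holds with some phases. In both cases $\Lambda_{r+1}\le Ce^{-c\sqrt r}$.
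\end{lemma}
\begin{proof}
Fix $\alpha_0$ and $x_0\in\Gamma_{\alpha_0}$. The implicit function theorem gives an analytic return time $\vartheta(x,\alpha)$ to the hyperplane $x_0+\dot x_0^\perp$. It is defined near $(x_0,\alpha_0)$ and equals the minimal period at that point. Let $\mathcal P_\alpha x=S_\alpha(\vartheta(x,\alpha))x$. The derivative of $\mathcal P_{\alpha_0}$ at $x_0$ annihilates $\dot x_0$, and modulo $\dot x_0$ it equals the linearized period map. So its spectral radius is less than one. In an equivalent norm, $\mathcal P_\alpha$ is therefore a uniform holomorphic contraction of a small complex ball about $x_0$, for complex $\alpha$ near $\alpha_0$. Its fixed point $x(\alpha)$, the period $\vartheta_\alpha=\vartheta(x(\alpha),\alpha)$ and
\[
\psi(x,\alpha)=\sum_{j\ge0}\big(\vartheta(\mathcal P^j_\alpha x,\alpha)-\vartheta_\alpha\big)
\]
are holomorphic, as uniform limits of holomorphic functions. For real data, the $j$-th return occurs at time $j\vartheta_\alpha+\psi+O(e^{-cj}\|x-x(\alpha)\|)$. Thus the periodic solution $y_\alpha$ with $y_\alpha(0)=x(\alpha)$ satisfies
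\begin{equation}\label{phase}
\|S_\alpha(t)x-y_\alpha(t-\psi(x,\alpha))\|\le Ce^{-\gamma t}\|x-x(\alpha)\| .
\end{equation}

Choose $t_0$ so that $x_1(\alpha)=S_\alpha(t_0)u_0(\alpha)$ lies inside the ball for $\alpha=\alpha_0$, and hence for all nearby $\alpha$. Then $\Gamma_\alpha$ is the orbit of $y_\alpha$. Put
\[
\omega(\alpha)=2\pi/\vartheta_\alpha,\qquad U(\theta,\alpha)=y_\alpha\big(\theta/\omega(\alpha)-t_0-\psi(x_1(\alpha),\alpha)\big).
\]
By \eqref{phase}, $\|S_\alpha(t)u_0(\alpha)-U(\omega(\alpha)t,\alpha)\|\le Ce^{-\gamma t}$. The function $U$ is jointly analytic. It is an embedding in $\theta$ for $\alpha=\alpha_0$, and hence for nearby $\alpha$. These properties determine $\omega$ and $U$ uniquely, so the local constructions agree. By compactness of $\cA$ the constants are uniform, and $U$ is holomorphic and bounded in a complex neighborhood of $\R\times\cA$. This gives the bound on $U_m$, after decreasing $\gamma$.

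A state at a small distance $d$ from $\Gamma_\alpha$ comes within $Cd$ of $x(\alpha)$ in one period. So \eqref{phase} yields the estimate in (A) for such states, and (P) with some phases. For $x=u_0(\alpha)$ at a distance larger than $r_0$, the estimate in (A) follows from the previous paragraph.

It remains to bound $\Lambda_{r+1}$. The runs are uniformly bounded, so they extend holomorphically and boundedly to the discs $|z-t|\le c\min\{t,1\}$, $t>0$. For an integer $J\ge1$, cover $[e^{-J},J]$ by $O(J)$ intervals on which Taylor polynomials of degree $J$ have error $C2^{-J}$. For $t>J$, the real and imaginary parts of $U_m(\ha)$, $|m|\le J$, approximate the run with error $Ce^{-cJ}$. The proportion of snapshots with $t_j<e^{-J}$ is at most $e^{-J}$. Hence $O(J^2)$ vectors give a mean square error of at most $Ce^{-cJ}$.
\end{proof}

\subsection{A filtering result}
We next construct a time filter that passes $n$ given frequencies exactly, damps distant ones, and ignores the early snapshots. It is essential that the first part needs no separation between the given frequencies.

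\begin{lemma}\label{L:filter}
Let $z_1,\dots,z_n$ lie on the unit circle, $0<g\le\pi$, $N\ge4n^3$ and $L=\lfloor N/(4n^3)\rfloor$. There is a polynomial $B(z)=\sum_{j=L}^Nb_jz^j$ with $B(z_k)=1$ for all $k$ and
\begin{equation}\label{filter}
\max_{|z|=1}|B(z)|\le C,\qquad \Big(N\sum_j|b_j|^2\Big)^{1/2}\le C,\qquad |B(z)|\le C2^{-gL/10}.
\end{equation}
The last bound holds at points of the circle whose angular distance from every $z_k$ is at least $g$. The constant $C$ depends only on $n$.

If the mutual angular distances of the $z_k$ are at least $g_1>0$, then any values of modulus one may be prescribed for $B(z_k)$, at the price of a factor $(1+1/(g_1N))^{n-1}$ in \eqref{filter}.
\end{lemma}
\begin{proof}
Let $D_J(z)=J^{-1}\sum_{j=0}^{J-1}z^j$. Take $J=\lceil2\pi/g\rceil\le10/g$ and
\[
K(z)=z^LD_L(z)D_J(z)^{\lfloor L/J\rfloor}.
\]
Then $K(1)=1$, $\deg K\le3L$, and $|K|\le|D_L|\le1$ on the circle. At angular distance at least $g$ from $1$ we have $|D_J|\le\pi/(Jg)\le\frac12$, and hence $|K|\le2\cdot2^{-gL/10}$.

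With $r=1-1/n$, define
\[
P(z)=(1-z)\sum_{j=0}^{n^2-1}(rz)^j=\frac{1-z}{1-rz}\big(1-(rz)^{n^2}\big).
\]
On the circle, $|1-rz|\ge\frac{1+r}2|1-z|$. Also $\frac2{1+r}\le1+\frac1n$ and $r^{n^2}\le\frac1n$. Therefore $|P|\le(1+\frac1n)^2\le4$ in the unit disc. Since $P(0)=1$, the Schwarz lemma gives $|1-P(z)|\le5|z|$. Now set
\[
B(z)=1-\prod_{k=1}^nP\big(K(z/z_k)\big).
\]
We have $B(z_k)=1$ because $P(1)=0$. The polynomial $B$ is divisible by $z^L$ and has degree at most $3n^3L$. Every partial product is bounded by $e^2$ on the circle, so telescoping gives
\[
|B(z)|\le5e^2\sum_k|K(z/z_k)|,\qquad|z|=1 .
\]
This proves the first and third bounds. The second follows from Parseval's identity, since $D_L$ has mean square $1/L$.

For the last assertion, let $d_{kl}\in[g_1,\pi]$ be the angular distance between $z_k$ and $z_l$, and let $j_{kl}=\min\{L,\lfloor\pi/d_{kl}\rfloor\}$. Then $|1-(z_k/z_l)^{j_{kl}}|\ge\min\{1,2Lg_1/\pi\}$. Given values $c_k$, multiply $B$ by
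\[
\sum_kc_k\prod_{l\ne k}\frac{1-(z/z_l)^{j_{kl}}}{1-(z_k/z_l)^{j_{kl}}}.
\]
This polynomial equals $c_k$ at $z_k$, has degree at most $nL$, and is bounded by $C(1+1/(g_1N))^{n-1}$ on the circle. The product has degree at most $N$.
\end{proof}

\subsection{Periodic and quasi-periodic solutions}\label{s:per}
We assume that the frequencies at the \emph{test} parameter satisfy, for some $c_0>0$ and $\nu\ge0$,
\begin{equation}\label{dioph}
|m\cdot\omega(\alpha)|\ge c_0|m|^{-\nu}\qquad\forall\,m\in\Z^s\setminus\{0\}.
\end{equation}
Under (L) this holds for every $\alpha$, with $\nu=0$. Define
\begin{equation}\label{MG}
M=\min\big\{T^{\frac1{1+\nu}},\ \delta^{-\frac1{1+\nu}},\ \Delta t^{-1}\big\},\qquad
G=\begin{cases}1&\text{for aligned runs},\\[2pt] \big(1+\frac1{T\Delta\omega}\big)^{n-1}&\text{otherwise.}\end{cases}
\end{equation}
If the runs are not aligned, we require $s=1$ and $\Delta\omega=\min_{k\ne l}|\omega(\alpha_k)-\omega(\alpha_l)|>0$. The following is the first main result of this section.

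\begin{theorem}\label{T:per}
Assume {\rm(P)} and \eqref{dioph}, and let $M$, $G$ be as above. Then
\begin{equation}\label{per}
\max_\theta\big(\|QU(\theta,\alpha)\|+\|Q\nabla_\theta U(\theta,\alpha)\|\big)\le C\Big(\delta^p+G\big(\eta\log^{s+1}(2+1/\eta)+e^{-cM}\big)\Big).
\end{equation}
Under {\rm(L)}, the same bound holds for $E_\alpha(V^\ell(\alpha))$ and all $\alpha\in\cA$, with $s=1$ and $\nu=0$.
\end{theorem}
\begin{proof}
Let $M_1=c_1M$, with a small $c_1$ fixed below. The left-hand side of \eqref{per} is bounded, so we may assume that $M_1\ge1$ and $N\ge M^2\ge4n^3$. Put $z_{m,k}=\exp(i\Delta t\,m\cdot\omega(\alpha_k))$. For small $c_1$, the angles $\Delta t\,m\cdot\omega(\alpha_k)$ with $|m|\le M_1$ lie in $[-\frac\pi2,\frac\pi2]$. If $m\ne m'$ and $|m|,|m'|\le M_1$, then \eqref{dioph} and $M_1^{1+\nu}\delta\le c_1$ show, again for small $c_1$, that the angular distance between $z_{m,k}$ and $z_{m',l}$ is at least
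\begin{equation}\label{gap}
\Delta t\big(c_0(2M_1)^{-\nu}-CM_1\delta\big)\ge g:=\tfrac12c_0(2M_1)^{-\nu}\Delta t .
\end{equation}
With $L$ from Lemma~\ref{L:filter}, we have $gL\ge cTM^{-\nu}\ge cM$ and $t_L\ge cT\ge cM$.

Fix $m$ with $|m|\le M_1$. Apply Lemma~\ref{L:filter} to $z_{m,1},\dots,z_{m,n}$ with the values $B(z_{m,k})=e^{-im\cdot\varphi(\alpha_k)}$. For aligned runs, and also for $m=0$, the first part of the lemma applies. Otherwise we use the second part with $g_1=\Delta\omega\,\Delta t$. In all cases \eqref{filter} holds with $CG$ in place of $C$, and in particular $\sum_j|b_j|\le CG$. By (P), the interpolated snapshots satisfy
\[
\sum_{j=L}^Nb_jw_j=\sum_{m'\in\Z^s}\sum_{k=1}^n\chi_kU_{m'}(\alpha_k)\,e^{im'\cdot\varphi(\alpha_k)}B(z_{m',k})+O(Ge^{-\gamma t_L}).
\]
The term $m'=m$ is exactly $IU_m$. The other terms with $|m'|\le M_1$ contribute $O(G2^{-gL/10})$ by \eqref{gap}. The terms with $|m'|>M_1$ contribute $O(Ge^{-cM})$ by the decay of $U_{m'}$. Thus
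\[
\Big\|IU_m-\sum_jb_jw_j\Big\|\le CGe^{-cM}.
\]
The Cauchy--Schwarz inequality, \eqref{filter} and Lemma~\ref{L:trunc} give $\|Q\sum_jb_jw_j\|\le CG\eta$. Consequently $\|QIU_m\|\le CG(\eta+e^{-cM})$ for $|m|\le M_1$.

For every $m$ we also have $\|IU_m\|\le Ce^{-\gamma|m|}$, and \eqref{taylor} gives $\|U_m(\alpha)-IU_m\|\le C\delta^pe^{-\gamma|m|}$. Hence, for all $m\in\Z^s$,
\[
\|QU_m(\alpha)\|\le C\delta^pe^{-\gamma|m|}+CG\min\{\eta,e^{-\gamma|m|}\}+CG\min\{e^{-cM},e^{-\gamma|m|}\}.
\]
Multiplying by $1+|m|$ and summing proves \eqref{per}, with a smaller $c$. The last assertion follows from Lemma~\ref{L:cycle}, since $\dot y=\omega(\alpha)\partial_\theta U$ on $\Gamma_\alpha$.
\end{proof}

For aligned runs this proves \eqref{intro}, because $e^{-c/\delta}\le C\delta^p$. Note that misaligned phases do not affect the term $\delta^p$. They amplify only the other terms, and the amplification is bounded once $T\Delta\omega\ge1$.

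\subsection{An interpolation result for attracting sets}\label{s:sets}
Chaotic trajectories cannot be interpolated over long times. We show that the attracting sets can be, if the points on them are matched suitably. Under (A), fix $\lambda>0$ such that $e^{-\lambda t}\|DS_\alpha(t)(y)\|_{V\to V}\to0$ as $t\to\infty$, uniformly in $\alpha$ and $y\in\Gamma_\alpha$. Any sufficiently large $\lambda$ has this property. Define
\begin{equation}\label{q}
q=p\quad\text{if (H) holds},\qquad q=p\,\frac{\gamma+\lambda}{\gamma+p\lambda}\quad\text{otherwise}.
\end{equation}
In both cases $q>1$ for $p\ge2$.

\begin{lemma}\label{L:sets}
Assume {\rm(A)}. For every $y\in\Gamma_\alpha$ there are $y_k\in\Gamma_{\alpha_k}$ such that
\[
\Big\|y-\sum_k\chi_ky_k\Big\|+\Big\|\dot y-\sum_k\chi_k\dot y_k\Big\|\le C\delta^q .
\]
\end{lemma}
\begin{proof}
We may assume that $\delta$ is small. Write $y=S_\alpha(1)x$ with $x\in\Gamma_\alpha$. Suppose that $x(\beta)$ is holomorphic for $|\beta-\alpha|<R$, where $2\delta\le R\le c$, and takes values in a small fixed ball about $x$. Suppose also that $x(\alpha)=x$ and that the points $x(\alpha_k)$ are real, with $\dist(x(\alpha_k),\Gamma_{\alpha_k})\le d\le c$. By analyticity of the flow, the map
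\[
\beta\mapsto\big(S_\beta(1)x(\beta),\ \partial_tS_\beta(1)x(\beta)\big)
\]
is holomorphic and bounded. By \eqref{taylor} and the Cauchy estimates, its interpolation error is at most $C(\delta/R)^p$. Replace $x(\alpha_k)$ by a nearest point of $\Gamma_{\alpha_k}$, and let $y_k$ be the image of that point under $S_{\alpha_k}(1)$. The quantity in the lemma is then at most
\begin{equation}\label{Rd}
C\big((\delta/R)^p+d\big).
\end{equation}
It remains to construct $x(\beta)$.

\emph{The general case.} Let $h=\max_{x'\in\Gamma_\alpha}\dist(x',\Gamma_{\alpha_k})$. By continuity, $h\le r_0$. Choose $t_*$ with $C_0e^{-\gamma t_*}\le\frac12$. Comparing $S_\alpha(t_*)$ with $S_{\alpha_k}(t_*)$ on the invariant set $\Gamma_\alpha$ gives $h\le C\delta+h/2$. Hence $h\le C\delta$.

Choose $t_1$ so that the derivative of $S_\alpha(t_1)$ has norm at most $\frac14e^{\lambda t_1}$ on $\Gamma_\alpha$. For $x'\in\Gamma_\alpha$, and for complex $(v,\beta)$ in a fixed neighborhood of $(x',\alpha)$, we then have
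\[
\|S_\beta(t_1)v-S_\alpha(t_1)x'\|\le\tfrac12e^{\lambda t_1}\|v-x'\|+C_2|\beta-\alpha| .
\]
Let $\tau\ge0$ be a multiple of $t_1$, take $x'\in\Gamma_\alpha$ with $S_\alpha(\tau)x'=x$, and set $x(\beta)=S_\beta(\tau)x'$. By induction, the two orbits of $x'$ differ after $j$ steps by at most $2C_2e^{\lambda jt_1}|\beta-\alpha|$, as long as this quantity is small. So we can take $R=ce^{-\lambda\tau}$. By (A) we can take $d=C\delta e^{-\gamma\tau}$. Choose the least $\tau$ with $e^{(\gamma+p\lambda)\tau}\ge\delta^{1-p}$. Then both terms in \eqref{Rd} are $O(\delta^q)$. In particular, $2\delta\le R$ for small $\delta$.

\emph{The hyperbolic case.} Let $(x_j)$ be a complete orbit of $S_\alpha(1)$ in $\Gamma_\alpha$ with $x_0=x$. For bounded sequences $v=(v_j)$ of vectors and $\tau=(\tau_j)$ of scalars, define
\[
\mathcal F(v,\tau,\beta)=\big(x_{j+1}+v_{j+1}-S_\beta(1+\tau_j)(x_j+v_j)\big)_{j\in\Z}.
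\]
In the supremum norms, $\mathcal F$ is holomorphic and bounded in a ball of fixed radius about $(0,0,\alpha)$, and it vanishes at the center. Its derivative there with respect to $(v,\tau)$ is
\[
(v,\tau)\mapsto\big(v_{j+1}-DS_\alpha(1)(x_j)v_j-\tau_j\dot x_{j+1}\big)_{j\in\Z}.
\]
This operator has a uniformly bounded right inverse. Indeed, by (H) we can sum the stable components forward and the unstable ones backward. We choose $\tau_j$ to match the component along $\dot x_{j+1}$, whose norm is bounded below by compactness. Compose $\mathcal F$ with this right inverse and apply the implicit function theorem. We obtain holomorphic $v(\beta),\tau(\beta)=O(|\beta-\alpha|)$ with $\mathcal F=0$ for $|\beta-\alpha|<R=c$. For $\beta=\alpha_k$, the points $x_j+v_j(\beta)$ lie on a complete orbit of $S_\beta$ and within $r_0$ of $\Gamma_\beta$. Letting $j\to-\infty$ in (A) shows that $x(\beta)=x_0+v_0(\beta)$ belongs to $\Gamma_\beta$. Thus $d=0$, and \eqref{Rd} is $O(\delta^p)$.
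\end{proof}

\subsection{Chaotic solutions}\label{s:chaos}
The training runs have to explore the attracting sets. We express this through reference measures.
\begin{itemize}
\item[(M)] For each $\ha\in\hcA$ there is a probability measure $\mu_{\ha}$ on $\Gamma_{\ha}$. Every ball of radius $r\le1$ centered on $\Gamma_{\ha}$ has measure at least $c_0r^a$, with fixed $c_0,a>0$.
\end{itemize}
Let $\mu$ be the product of the measures $\mu_{\ha}$, with coordinates $y_{\ha}$. With $\|\cdot\|_{\rm tr}$ the trace norm of operators on $V$, define the \emph{correlation defect}
\[
\zeta_T=\max_{\ha,\hb\in\hcA}\Big\|\frac1N\sum_{j=1}^Nu(t_j,\ha)\otimes u(t_j,\hb)-\int y_{\ha}\otimes y_{\hb}\,d\mu\Big\|_{\rm tr}.
\]
It is small if the runs reproduce the first two moments of the measures and are mutually uncorrelated. The second main result of this section holds for arbitrary initial states of the runs.

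\begin{theorem}\label{T:chaos}
Assume {\rm(A)} and {\rm(M)}, and let $q$ be given by \eqref{q}. Then
\begin{equation}\label{chaos}
\sup_{\alpha\in\cA}E_\alpha(V^\ell(\alpha))\le C\Big(\delta^q+\big(\eta+\zeta_T^{1/2}\big)^{\frac1{2+a}}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Put $\xi=\eta+\zeta_T^{1/2}$. We may assume $\xi\le1$. Let $\bar y_k$ be the mean of $\mu_{\alpha_k}$, and let $f_k(y)=\chi_kQ(y-\bar y_k)$. Since $(Qv,v')_V=\operatorname{tr}(Q\,v\otimes v')$, the numbers $\tnorm{Qw}^2$ and $\int\|Q\sum_k\chi_ky_{\alpha_k}\|^2d\mu$ differ by at most $C_e^2\zeta_T$. The coordinates are independent under $\mu$. So Lemma~\ref{L:trunc} gives
\begin{equation}\label{split}
\Big\|Q\sum_k\chi_k\bar y_k\Big\|^2+\sum_k\int\|f_k\|^2\,d\mu_{\alpha_k}\le C\xi^2 .
\end{equation}
Let $h_k\le C$ be the maximum of $\|f_k\|$ on $\Gamma_{\alpha_k}$. The function $f_k$ has Lipschitz constant at most $C_e$, so $\|f_k\|\ge h_k/2$ on a ball of radius $ch_k\le1$ centered on $\Gamma_{\alpha_k}$. By (M) and \eqref{split}, $h_k^{2+a}\le C\xi^2$.

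Along an orbit in $\Gamma_{\alpha_k}$, the function $f_k$ is bounded by $h_k$ and has a bounded second time derivative. Taylor's formula with step $h_k^{1/2}$ gives $\|\chi_kQ\dot y_k\|\le Ch_k^{1/2}$ on $\Gamma_{\alpha_k}$. Therefore, for \emph{every} choice of points $y_k\in\Gamma_{\alpha_k}$,
\[
\Big\|Q\sum_k\chi_ky_k\Big\|+\Big\|Q\sum_k\chi_k\dot y_k\Big\|\le C\xi+C\sum_k\big(h_k+h_k^{1/2}\big)\le C\xi^{\frac1{2+a}}.
\]
It remains to take the points provided by Lemma~\ref{L:sets}.
\end{proof}

The next lemma gives a condition under which longer training removes the defect.

\begin{lemma}\label{L:mix}
Let the initial states of the training runs be independent random variables, and let the runs be uniformly bounded. Assume that the law of $u(t,\ha)$ converges weakly to $\mu_{\ha}$ as $t\to\infty$, and that $\mu_{\ha}$ is invariant and mixing for $S_{\ha}$. Then $\mathbb E\,\zeta_T\to0$ as $T\to\infty$, for fixed $\hcA$ and $\Delta t$.
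\end{lemma}
\begin{proof}
By independence, the law of the joint state $z_j=(u(t_j,\ha))_{\ha}$ converges weakly to $\mu$. The measure $\mu$ is mixing, hence ergodic, for the product $\Sigma$ of the maps $S_{\ha}(\Delta t)$. Fix $\ha,\hb$, let $g(z)=z_{\ha}\otimes z_{\hb}-\int y_{\ha}\otimes y_{\hb}\,d\mu$, and put $g_J=J^{-1}\sum_{i<J}g\circ\Sigma^i$. The averages of $g(z_j)$ and of $g_J(z_j)$ over $1\le j\le N$ differ by $O(J/N)$. The function $g_J$ is continuous near the support of $\mu$ and bounded along the runs. Thus
\[
\limsup_{N\to\infty}\mathbb E\Big\|\frac1N\sum_jg(z_j)\Big\|_{\rm tr}\le\int\|g_J\|_{\rm tr}\,d\mu .
\]
The right-hand side tends to zero as $J\to\infty$, by the mean ergodic theorem for Bochner integrable functions. There are finitely many pairs $\ha,\hb$.
\end{proof}

\begin{remark}[The chaotic hypotheses]
Assumption (M) and those of Lemma~\ref{L:mix} are modeled on the physical measure of a mixing hyperbolic attractor in finite dimensions~\cite{BR}. That measure attracts every absolutely continuous law in the basin, so arbitrarily small independent perturbations of one initial state decorrelate the runs. We do not verify these hypotheses for a particular PDE. Nor do we prove that $\zeta_T\to0$ for runs with exactly the same initial state, or that the second exponent in \eqref{q} is optimal.
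\end{remark}

\section{Error estimate}\label{s:error}
A Galerkin model can be unstable even if its space contains a stable cycle exactly~\cite{Rempfer}. We therefore need a stability condition. The embedding $Y\subset V'$ is compact, so the set
\[
\mathcal K=\{A_\beta^{-1}g,\ (A_\beta^*)^{-1}g:\ \|g\|_Y\le1,\ \beta\in\cA\}
\]
is precompact in $V$. Let $\rho(W)=\sup_{v\in\mathcal K}\dist(v,W)$. We shall need $\rho(W)$ to be below a fixed threshold, but it will not appear in the error bound. Write $X=X_V$ and $\rho=\rho(W)$, and omit the index $\alpha$.

\begin{lemma}\label{L:lin}
For $t>0$,
\[
\|X(t)-X_W(t)\|_{Y\to V}\le C\min\{t^{-\kappa},\rho\,t^{-3/2}\},\qquad
\|X(t)-X_W(t)\Pi\|_{V\to V}\le C_1\min\{1,\rho\,t^{-3/2}\}.
\]
\end{lemma}
\begin{proof}
The bounds without $\rho$ follow from \eqref{semi}. For $g\in Y$ and $v=R_V(z)g$, the definition of $\Pi$ gives
\[
R_V(z)g-R_W(z)g=(1-zR_W(z))(v-\Pi v).
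\]
By \eqref{res}, $zR_V(z)$ is uniformly bounded on $H$ and on $V'$, hence on $Y$. So $\|Av\|_Y=\|g-zv\|_Y\le C\|g\|_Y$, and C\'ea's lemma gives $\|v-\Pi v\|\le C\rho\|g\|_Y$. Also $\|zR_W(z)\|_{H\to V}\le C(1+|z|)^{1/2}$ by \eqref{res}. Integration over the contour proves the first estimate. For the second, write $X-X_W\Pi=(X-X_W)+X_W(1-\Pi)$. Then use \eqref{semi} and the Aubin--Nitsche bound $\|v-\Pi v\|_0\le C\rho\|v\|$, valid for all $v\in V$.
\end{proof}

\begin{lemma}\label{L:stab}
Assume {\rm(A)}. There are $\rho_*,E_*>0$ with the following property. If $\rho(W)\le\rho_*$ and $E=E_\alpha(W)\le E_*$, then the solution of \eqref{rom} is global and
\begin{equation}\label{orb}
\min_{y\in\Gamma_\alpha}\ \max_{0\le t'\le1}\|u_W(t+t')-S_\alpha(t')y\|\le C(E+e^{-ct})\qquad\forall\,t\ge0 .
\end{equation}
Under {\rm(L)} there is also a continuous piecewise linear phase $\theta(t)$ such that, for almost every $t$,
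\begin{equation}\label{orbL}
\|u_W(t)-U(\theta(t),\alpha)\|+|\theta'(t)-\omega(\alpha)|\le C(E+e^{-ct}).
\end{equation}
\end{lemma}
\begin{proof}
Call $x$ admissible if $\dist(x,\Gamma_\alpha)\le r_0$ or $x=u_0(\alpha)$. Let $d_*\ge r_0$ bound the distances of admissible states from $\Gamma_\alpha$, and let $R_0$ bound their orbits, uniformly in $\alpha$. Compose $F$ with the radial retraction onto the ball of radius $R=R_0+(C_1+2)d_*$. This makes $F$ globally Lipschitz. We check below that $u_W$ stays in this ball. Put $b=r_0/(2d_*)\le\frac12$, and fix $\tau\ge1$ with $C_0e^{-\gamma\tau}\le b/2$.

Let $x$ be admissible, let $y$ be a nearest point of $\Gamma_\alpha$, and set $d=\|x-y\|$. Write $u(t)=S(t)x$ and $y(t)=S(t)y$, and let $u_W$ start from $\Pi x$. Define the linear part of the error,
\[
\mathcal L[u](t)=(X(t)-X_W(t)\Pi)u(0)+\int_0^t(X-X_W)(t-t')F(u(t'))\,dt' .
\]
Then $u-u_W=\mathcal L[u]+\int_0^tX_W(t-t')(F(u)-F(u_W))\,dt'$. By \eqref{semi} and the singular Gronwall inequality~\cite[Lemma~7.1.1]{Henry}, for $t\le\tau$,
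\begin{equation}\label{gron}
\|u(t)-u_W(t)\|\le\|\mathcal L[u](t)\|+C\int_0^t(t-t')^{-\kappa}\|\mathcal L[u](t')\|\,dt' .
\end{equation}
The function $\Pi y(t)$ solves the linear Galerkin problem with right-hand side $F(y)-(\dot y-\Pi\dot y)$. Hence
\begin{equation}\label{Ly}
\mathcal L[y](t)=(1-\Pi)y(t)-\int_0^tX_W(t-t')(1-\Pi)\dot y(t')\,dt',
\end{equation}
and $\|\mathcal L[y](t)\|\le CE$ by C\'ea's lemma and \eqref{semi}. On $[0,\tau]$ we have $\|u-y\|\le Cd$, so Lemma~\ref{L:lin} gives
\[
\|\mathcal L[u](t)-\mathcal L[y](t)\|\le\big(C_1\min\{1,\rho\,t^{-3/2}\}+o(1)\big)d .
\]
Here $o(1)\to0$ as $\rho\to0$, uniformly in $t\le\tau$, $x$ and $\alpha$. By H\"older's inequality, the convolution of $\min\{1,\rho t^{-3/2}\}$ with $t^{-\kappa}$ is also $o(1)$. Therefore \eqref{gron} yields
\begin{equation}\label{step}
\|u(t)-u_W(t)\|\le C_3E+\big(C_1\min\{1,\rho\,t^{-3/2}\}+o(1)\big)d,\qquad0\le t\le\tau .
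\end{equation}
Choose $\rho_*$ so that $C_1\rho+o(1)\le b/2$ for $\rho\le\rho_*$, and $E_*$ so that $C_3E_*\le r_0/2$. Then $\|u_W\|<R$ on $[0,\tau]$, so the retraction has no effect. By (A),
\[
\dist(u_W(\tau),\Gamma_\alpha)\le b\,d+C_3E\le r_0 .
\]
Thus $u_W(\tau)=\Pi u_W(\tau)$ is admissible, and the argument can be repeated. Starting from $x=u_0(\alpha)$, we obtain points $y_j\in\Gamma_\alpha$ with
\[
\max_{0\le t'\le\tau}\|u_W(j\tau+t')-S(t')y_j\|+\|y_{j+1}-S(\tau)y_j\|\le C(E+2^{-j}).
\]
Since the flow is Lipschitz on $\Gamma_\alpha$ for bounded times, this proves \eqref{orb}. Under (L), write $y_j=U(\theta_j,\alpha)$. The embeddings $U(\cdot,\alpha)$ are uniformly bi-Lipschitz, so we can choose $\theta_{j+1}=\theta_j+\omega(\alpha)\tau+O(E+2^{-j})$. Linear interpolation of the $\theta_j$ gives \eqref{orbL}.
\end{proof}

The stability condition can be met in two ways.

\begin{lemma}\label{L:rho}
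Assume {\rm(A)}. There is a finite dimensional space $V_0$, depending only on the problem, such that $\rho(W)\le\rho_*$ for all $W\supset V_0$. If the linear span of $\Gamma_\beta$ is dense in $V$ for every $\beta\in\cA$, then, after decreasing $E_*$, the inequality $E_\alpha(W)\le E_*$ itself implies $\rho(W)\le\rho_*$.
\end{lemma}
\begin{proof}
Take a finite $\rho_*/4$-net of $\mathcal K$, and let $V_0$ be its span. For the second assertion, fix $\beta$ and approximate each point of the net within $\rho_*/4$ by a finite linear combination of points of $\Gamma_\beta$. For $\alpha$ near $\beta$, these points can be replaced by points of $\Gamma_\alpha$ at a further cost of $\rho_*/4$. A finite cover of $\cA$ gives a uniform bound on the sums of the absolute values of the coefficients. Hence $\rho(W)\le\frac34\rho_*+CE_\alpha(W)$.
\end{proof}

Enlarging $W$ does not increase $E_\alpha(W)$. Lemmas~\ref{L:stab} and~\ref{L:rho}, together with Theorems~\ref{T:per} and~\ref{T:chaos}, therefore give the main convergence result.

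\begin{theorem}\label{T:main}
Consider one of the following two cases.
\begin{enumerate}
\item[\rm(a)] Assumption {\rm(L)} holds. The training runs start from $u_0(\ha)$, or they start from arbitrary states within $r_0$ of the cycles and $\Delta\omega>0$. With $G$ from \eqref{MG}, put
\[
\cE=\delta^p+G\big(\eta\log^2(2+1/\eta)+e^{-c\min\{T,\,1/\delta,\,1/\Delta t\}}\big).
\]
\item[\rm(b)] Assumptions {\rm(A)} and {\rm(M)} hold. With $q$ from \eqref{q}, put
\[
\cE=\delta^q+\big(\eta+\zeta_T^{1/2}\big)^{\frac1{2+a}} .
\]
\end{enumerate}
Let $\alpha\in\cA$ and $W=V^\ell(\alpha)+V_0$. If every $\Gamma_\beta$ has a dense linear span, one may take $W=V^\ell(\alpha)$. If $\cE\le c$, then the ROM solution exists for all $t\ge0$ and
\[
\min_{y\in\Gamma_\alpha}\ \max_{0\le t'\le1}\|u_W(t+t')-S_\alpha(t')y\|\le C(\cE+e^{-ct}).
\]
In case {\rm(a)}, the estimate \eqref{orbL} also holds with $E$ replaced by $\cE$. The constants and the space $V_0$ are independent of $\alpha$, $t$, $T$, $\Delta t$, $\delta$, $\eps$ and $\ell$.
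\end{theorem}

\begin{remark}[Complexity]
In case (a) with aligned runs, Lemma~\ref{L:cycle} shows that $\cE\le C\xi$ for a small tolerance $\xi$ if
\[
\delta=\xi^{1/p},\qquad\eps=\xi^2,\qquad\ell\ge C\log^2(1/\xi),\qquad T,\ 1/\Delta t\ge C\log(1/\xi).
\]
The ROM then reproduces the cycle and its frequency to $O(\xi)$. Neither the number of training runs nor the reduced dimension has to grow with $T$. The same holds for arbitrary phases if $\Delta\omega\ge c\delta$, with a larger $C$ and $\eps=\xi^2\delta^{n-1}$. We make no claim about the tensor ranks needed to reach $\eps$, or about the size of $V_0$.
\end{remark}

\begin{remark}[Scope]
The theorem concerns the developed regime of a time-continuous ROM. It does not resolve the initial transient, and it does not cover bifurcation points at which exponential attraction is lost. Without any stability condition, \eqref{step} with $d=0$ still applies. Hence, for small $\cE$, the ROM in $V^\ell(\alpha)$ started from $\Pi y$, $y\in\Gamma_\alpha$, has error $O(\cE)$ on a time interval of fixed length.
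\end{remark}

Linear problems, the subject of \cite{MO}, need no enrichment, no smallness condition and no change of phase.

\begin{theorem}\label{T:linear}
In \eqref{pde} and \eqref{rom}, replace $F_\alpha(u)$ by $f(\omega(\alpha)t,\alpha)$. Assume that $\omega:\cA\to\R^s$ and $f:(\R/2\pi\Z)^s\times\cA\to H$ are real analytic. Let $\alpha$ satisfy \eqref{dioph}, and let $W=V^\ell(\alpha)$. Then, for all $t\ge0$,
\[
\|u(t,\alpha)-u_W(t)\|\le C\big(\delta^p+\eta\log^{s+1}(2+1/\eta)+e^{-cM}+e^{-ct}\big).
\]
\end{theorem}
\begin{proof}
Let $f_m$ be the Fourier coefficients of $f$, and put $U_m=R_V(im\cdot\omega)f_m$. Differentiation and \eqref{res} give $\|U_m\|_{C^p}\le C(1+|m|)^pe^{-c|m|}$. The function $y(t)=U(\omega(\alpha)t,\alpha)$ solves the equation, and $u-y=X(t)(u_0-y(0))$. So (P) holds with aligned runs. By linearity,
\[
u-u_W=\mathcal L[y]+(X(t)-X_W(t)\Pi)(u_0-y(0)),
\]
with $\mathcal L[y]$ given by \eqref{Ly}. It remains to apply \eqref{semi}, C\'ea's lemma and Theorem~\ref{T:per}.
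\end{proof}

\section{Examples}\label{s:ex}
\subsection{Failure of the interpolant}
We first show that the above estimates do not follow from accuracy of the interpolated snapshots $w$. Let $\bar w$ be their mean over time.

\begin{proposition}\label{P:fail}
Assume {\rm(P)} with $s=1$ and $\omega\ge c_0>0$, and let the numbers $\omega(\alpha_k)$ be distinct. Then
\[
\lim_{T\to\infty}\tnorm{w-\bar w}^2=\Big(\sum_k\chi_k^2\Big)\sum_{m\ne0}\|U_m(\alpha)\|^2+O(\delta+e^{-c/\Delta t}).
\]
\end{proposition}
\begin{proof}
Up to a decaying term, the sequence $w_j$ is almost periodic, so the limit exists. Let $M_1=c_1\min\{1/\delta,1/\Delta t\}$, as in the proof of Theorem~\ref{T:per}. The harmonics with $|m|>M_1$ contribute $O(e^{-cM_1})$. By \eqref{gap} and the hypothesis, the points $z_{m,k}$ with $0<|m|\le M_1$ are distinct and different from $1$. So the remaining harmonics have the limiting variance $\sum_k\chi_k^2\sum_{0<|m|\le M_1}\|U_m(\alpha_k)\|^2$. Finally, $\|U_m(\alpha_k)-U_m(\alpha)\|\le C\delta e^{-\gamma|m|}$.
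\end{proof}

The fluctuation energy of the true solution is $\sum_{m\ne0}\|U_m(\alpha)\|^2$. For multilinear interpolation at the center of a grid cell, $\sum_k\chi_k^2=2^{-D}$. Up to the error term, the interpolant then retains only this fraction of the energy, however fine the grid. No shift or constant rescaling of time can repair the loss. From the same data, Theorems~\ref{T:main} and~\ref{T:linear} give second order accuracy.

\subsection{A rotating wave}
Let $V=H=\mathbb C^2$, regarded as a real space, let $\cA=[0,1]$, and let $v(\alpha)=(\cos\alpha,\sin\alpha)$. The function $u=e^{i\omega(\alpha)t}v(\alpha)$ solves both equations
\[
u_t+u=(1+i\omega)e^{i\omega t}v,\qquad u_t+u=(2+i\omega)(u\cdot v)v-|u|^2u ,
\]
where $u\cdot v=u_1v_1+u_2v_2$. For the second equation it is a limit cycle whose nontrivial Floquet exponents have real part $-2$, so (L) holds. We take $\eps=0$ and linear interpolation between the nodes $0$ and $\delta$. Each trajectory spans a plane, so $\Lambda_3=0$.

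\emph{The local dimension has to be increased.} Let $\omega=1+\alpha$, $\alpha=\delta/4$ and $\Delta t=\delta$. As $T\to\infty$, the correlation operator of $w$ tends to $\frac9{32}P_0+\frac1{32}P_\delta$, where $P_\beta$ is the orthogonal projection onto $\mathbb Cv(\beta)$. Hence $V^2(\alpha)$ tends to $\mathbb Cv(\alpha_*)$, where
\[
\tan2\alpha_*=\frac{\sin2\delta}{9+\cos2\delta},\qquad\alpha_*=\frac\delta{10}+O(\delta^3).
\]
The distance from $u(t,\alpha)$ to this space is $\frac3{20}\delta+O(\delta^3)$, although $p=2$ and $\Lambda_{\ell+1}=0$ for $\ell=2$. Thus the quantity $\Lambda_{\ell+1}$ from the finite-time estimate of \cite{MO} cannot replace $\Lambda_{\lfloor\ell/n\rfloor+1}$ in a bound that is uniform in $T$.

\emph{Arbitrary phases require distinct frequencies.} Let $\omega\equiv1$ and $\alpha=\delta/2$. Start the two runs of the second equation from $v(0)$ and $-v(\delta)$. Then $w_j=\frac12e^{it_j}(v(0)-v(\delta))$, which is orthogonal to $\mathbb Cv(\alpha)$. The local space is orthogonal to the cycle for every $\ell$, although $\eta=0$ for $\ell\ge4$. So the condition $\Delta\omega>0$ cannot be dropped for runs that are not aligned.

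\end{document}
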